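# Full Nesterov–Todd steps with $\psi(t)=t^{q/2}$ in safe spectral neighborhoods: the optimal exponent of $q$ in high dimension is $1/4$

Claude

*Autonomous unpublished manuscript*

**Abstract** Touil's full Nesterov–Todd (NT) step algorithm for semidefinite optimization has the iteration bound $O(q^3\sqrt n\log\frac n\epsilon)$. We determine how far the factor $q^3$ can be reduced when the barrier parameter is chosen freely, not necessarily monotonically. Let $q$ be large and $n\ge1000q^2$. Consider methods whose iterates stay in a neighborhood that is defined by the eigenvalues of $XS$, and from every point of which the method can continue. We construct a problem on which every such method needs $\Omega((q/\log q)^{1/4}\sqrt n)$ iterations per unit of $\log\frac1\epsilon$. We also prove that $q^{1/4+o(1)}\sqrt n$ iterations per unit suffice on every problem. More generally, if the proximity of the iterates to the central path must stay below $\tau\le1/(4\sqrt q)$, the optimal worst-case rate is $q^{o(1)}\sqrt{n/\tau}$.

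**Keywords** Semidefinite optimization · Primal-dual interior-point methods · Full-NT step · Lower bounds

**Mathematics Subject Classification** 90C22 · 90C51

## 1 Introduction

Darvay [4] obtained new search directions for linear optimization by applying a function $\psi$ to the centering equation before linearizing it. Wang and Bai [14] carried his choice $\psi(t)=\sqrt t$ over to semidefinite optimization (SDO). Kheirfam and Nasrollahi [7] studied $\psi(t)=t^{q/2}$ for linear optimization, and Grimes and Achache [5] treated $q=5$ for complementarity problems. Whole classes of transformations were analyzed by Illés, Rigó and Török [6] and, for infeasible methods, by Lee and Yun [8].

Touil [13] extended $\psi(t)=t^{q/2}$ to SDO. With the proximity threshold $\tau=2/((q-1)^2+2)$, that paper gives the bound $O(q^3\sqrt n\log\frac n\epsilon)$ and names the deterioration for large $q$ as a main drawback. All these works give upper bounds for a fixed barrier update. Adaptive steps are classical [10], and so are lower bounds in terms of $n$ [12]. We know of no published result that determines the dependence on $q$.

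Here we determine it, up to a factor $q^{o(1)}$, for large $q$ and $n\ge1000q^2$. With the threshold of [13], the factor $q^3$ can be reduced to $q^{1+o(1)}$ and no further. Over all safe spectral neighborhoods, defined in Sect. 3, the best factor is $q^{1/4+o(1)}$.

The exponent $1/4$ cannot be reached by steps taken from the central path. A step that reduces $\mu$ by a fraction $\theta$ can lower an eigenvalue of $XS/\mu$ by about $n\theta^2$, and a deficit of order $(\log q)/q$ can be fatal. Such steps therefore need $\theta=O(\sqrt{\log q/(qn)})$. However, the direction overcorrects a small deficit exponentially. We use this overcorrection to raise the endangered eigenvalues in advance, by just the amount that a sequence of longer steps will consume.

Steering many systems with one input through polynomial approximation is an idea from ensemble control [9]. The use of unstable fixed points is familiar from the control of chaos [11].

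Section 2 recalls the problem and the direction. Section 3 presents the algorithm and the main results. Section 4 proves the upper bound, Sect. 5 proves the lower bounds, and Sect. 6 concludes.

### 1.1 Notations and terminology

We write $\mathbb S^n$ for the real symmetric matrices, with $\langle X,S\rangle=\operatorname{tr}(XS)$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Scalar functions act on $\mathbb S^n$ through the spectral theorem. In a matrix inequality, a scalar stands for that multiple of $I$. Projections are orthogonal, and $\Pi^\perp=I-\Pi$.

For matrices, $O(\cdot)$ refers to the spectral norm. Implied constants depend at most on the parameter $\eta$ introduced below. The letter $L$ denotes a quantity of size $(\log q)^{O(1)}$, which may change from line to line.

## 2 The SDO problem and preliminaries

### 2.1 The central path

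We consider the pair
$$\min\{\langle C,X\rangle:\mathscr AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\mathscr A^*y+S=C,\ S\succeq0\},$$
where $\mathscr A$ is a surjective linear map on $\mathbb S^n$ and both problems are strictly feasible. The central path consists of the strictly feasible pairs with $XS=\mu I$, $\mu>0$.

### 2.2 The search direction

Let $q\ge2$ and $p(v)=(v^{1-q}-v)/q$. A *frame* of a strictly feasible pair consists of $\nu>0$ and an invertible $G$ with
$$G^{-1}XG^{-T}=G^TSG=:\sqrt\nu\,V .$$
Thus $GG^T$ is the NT scaling matrix. For $\nu=\mu$, the direction of [13] is defined by
$$\mathscr A\Delta X=0,\qquad \mathscr A^*\Delta y+\Delta S=0,\qquad G^{-1}\Delta XG^{-T}+G^T\Delta SG=2\sqrt\mu\,p(V).\tag{2.1}$$
The proximity measure is $\sigma(X,S;\nu)=\|p(V)\|_F$.

For a general $\nu$, write $\mu=\nu(1+q\theta)^{2/q}$. Let $\mathscr R$ be the orthogonal reflection of $\mathbb S^n$ in the subspace $G^{-1}(\ker\mathscr A)G^{-T}$. Then the full step is
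$$X_+=\sqrt\nu\,G(M+F)G^T,\qquad S_+=\sqrt\nu\,G^{-T}(M-F)G^{-1},$$
where
$$M=V+p(V)+\theta V^{1-q},\qquad F=\mathscr R(M-V).\tag{2.2}$$

### 2.3 Matrix inequalities

We use the eigenvalue perturbation bounds of Weyl and Lidskii [2], and the following known facts.

**Lemma 2.1** *Let $Y,Y'$ be symmetric.*

1. ([3]) *If $Y,Y'\succeq0$, then $\lambda_i(YY')^{1/2}\le\lambda_i(Y+Y')/2$ for the decreasingly ordered eigenvalues.*
2. ([2, Ch. VII]) *If $Y'\preceq y$ and $Y\succeq y+m$ with $m>0$, then $\|Z\|\le\|YZ-ZY'\|/m$ for every $Z$.*
3. ([1]) *Let $g$ be $\Lambda$-Lipschitz on an interval of length $R$ containing both spectra. If $\|Z\|\le1$ and $\|YZ-ZY'\|\le\rho$, then $\|g(Y)Z-Zg(Y')\|=O(\Lambda\rho\log(2+R/\rho))$.*

## 3 The full-NT step algorithm

**Algorithm 1** Full-NT steps with a free barrier parameter

> **Require:** a tolerance $\epsilon>0$ and a strictly feasible point $(X^0,y^0,S^0)$
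> **while** $\langle X,S\rangle>\epsilon$ **do**
>   choose any $\mu>0$ and solve (2.1);
>   set $(X,y,S):=(X,y,S)+(\Delta X,\Delta y,\Delta S)$;
> **end while**

A *spectral neighborhood* is given by a subset of $\mathbb R^n$. In each problem of order $n$, it consists of the strictly feasible pairs for which the vector of eigenvalues of $XS$ lies in that subset. An example is
$$\mathcal N(\tau)=\{(X,S):\sigma(X,S;\nu)\le\tau\text{ for some }\nu>0\}.$$
The parameter $\mu$ of the next step need not equal this $\nu$.

A spectral neighborhood is *safe* if, in every problem of order $n$, each of its points admits two consecutive strictly feasible iterations. Safety is necessary for any convergence theorem that holds from all points of the neighborhood. A *run in* a neighborhood is an execution of Algorithm 1 whose iterates all lie in it.

**Theorem 3.1** *Let $q\ge2$ and $n\ge q^2+2$. There is a problem of order $n$, with $X^0=S^0=I$, for which the following hold for every $\epsilon>0$.*

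1. *If $0<\tau\le1/4$, every run in $\mathcal N(\tau)$ takes at least $\frac1{24}\sqrt{(n-2)/\tau}\,\log\frac{n-2}\epsilon$ iterations.*
2. *If $q$ exceeds an absolute constant and $n\ge1000q^2$, every run in a safe spectral neighborhood takes at least $\frac1{30}(q/\log q)^{1/4}\sqrt{n-2}\,\log\frac{n-2}\epsilon$ iterations.*

**Theorem 3.2** *For every $\eta>0$ there is $q_0$ with the following property. Let $q\ge q_0$, $n\ge q^2$ and $0<\tau\le1/(4\sqrt q)$. For every problem of order $n$, every $(X^0,S^0)\in\mathcal N(\tau)$ and every $0<\epsilon\le\langle X^0,S^0\rangle$, there is a run in $\mathcal N(\tau)$ with at most*
$$q^\eta\sqrt{\frac n\tau}\left(1+\log\frac{\langle X^0,S^0\rangle}\epsilon\right)$$
*iterations.*

The neighborhood $\mathcal N(1/(4\sqrt q))$ is safe by Lemma 4.1. So the two theorems match up to a factor $q^{o(1)}$.

## 4 Analysis of the algorithm

### 4.1 Centering

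**Lemma 4.1** *If $\sigma=\sigma(X,S;\mu)\le1/(4\sqrt q)$, then the step with parameter $\mu$ is strictly feasible and $\sigma(X_+,S_+;\mu)^2\le(1-1/q)\sigma^2$.*

*Proof* Take $\nu=\mu$. By convexity $p(v)\ge1-v$, so $M\succeq I$. Since $\|F\|_F=\sigma<1$, the step is strictly feasible.

Put $v_i^+=\lambda_i((M+F)(M-F))^{1/2}$. These numbers are monotone in both factors, so $v_i^+\ge\lambda_i(I-F^2)$. On $[1-\sigma^2,1]$ we have $|p'|\le2$. Hence the $v_i^+<1$ contribute at most $4\sigma^4\le\sigma^2/(4q)$ to the new squared proximity. By Lemma 2.1(1), the others contribute at most $\|p(M)\|_F^2$.

It remains to show $|p(v+p(v))|\le(1-1/q)|p(v)|$ for each eigenvalue $v$ of $V$. For $v\ge1$ this follows from $|p'|\ge1/q$. For $v<1$ we have $v\ge1-\sigma$, so $v^{-q}=1+qp(v)/v\le q$ and $p(v)\le q(1-v)$. Therefore
$$|p(v+p(v))|\le v+p(v)-1\le(1-1/q)p(v).\qquad\square$$

### 4.2 A model for the iteration

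For the rest of Sect. 4, fix $0<\eta\le1/200$, let $q$ be large and $n\ge q^2$, and put
$$A=q^\eta,\qquad f(u)=u+1-e^u .$$
Note that $f(u)\le\min(0,u+1)$. For a step (2.2), define
$$U=q(I-V),\qquad\alpha=\theta\sqrt n,\qquad H=q\alpha^2/2,\qquad r=\mathscr RI/\sqrt n .$$
Thus $\|r\|_F=1$ and $q|\theta|\le|\alpha|$. We call $H$ the *load* of the step. A step with $\alpha=0$ is a *rest*.

Let $e^{2K}$, with $K\in\mathbb S^n$, be the NT scaling matrix of $(M+F,M-F)$. The next frame is always $G_+=Ge^K$, $\nu_+=(1+\theta)^2\nu$. Finally, set
$$\Psi(U)=\operatorname{tr}\min(|U|,1),\qquad\xi=\max(1,\|e^U\|),\qquad\beta=\xi\|\min(|U|,1)\|_F\le\xi\sqrt{\Psi(U)}.$$

**Lemma 4.2** *Suppose $\|U\|,H,\beta\le\sqrt q$. Then $\sigma(X,S;\nu)=O(\beta/q)$, the step is strictly feasible, and*

1. $U_+=f(U)+Hr^2+O\big((1+H)/\sqrt q+(\xi+\beta)|\alpha|+(\xi\log^2q+\beta^2)/q\big)$;
2. $2K=\alpha r+O(\beta/q+|\alpha|/\sqrt q)$;
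3. $\Psi(U_+)\le\Psi(U)+4H+O(\beta^2/q)$;
4. $\|U_+\|_1=O(\|U\|_F^2)$ *if $\alpha=0$ and $\|U\|\le1$.*

*Proof* For $|u|\le\sqrt q$ we have $(1-u/q)^{1-q}=\exp(u+O((|u|+u^2)/q))$. It follows that $p(V)$, $M-V-\theta I$ and $F-\alpha r$ have Frobenius norm $O(\beta/q)$. Hence $\|M-I\|+\|F\|_F^2=O(q^{-1/2})$, which gives feasibility.

Put $\hat V=(1+\theta)V_+$. Both $K$ and $\hat V-I$ are $o(1)$, and $M\pm F=e^{\pm K}\hat Ve^{\pm K}$. Thus
$$F=\sinh K\,\hat V\cosh K+\cosh K\,\hat V\sinh K,\qquad M=\cosh K\,\hat V\cosh K+\sinh K\,\hat V\sinh K.$$
The first identity gives $\|K\|_F\le\|F\|_F$. The second then gives $\hat V-I=O(q^{-1/2})$. Expanding both, we obtain
$$\|F-2K\|_F=O(q^{-1/2}\|F\|_F),\qquad\|M-\hat V-\tfrac12F^2\|_1=O(q^{-1/2}\|F\|_F^2).$$
This proves (2). By (2.2),
$$U_+=\tilde f(U)+\frac{q(M-\hat V)}{1+\theta},\qquad\tilde f(u)=\frac{(1-1/q)u+(1+q\theta)(1-(1-u/q)^{1-q})}{1+\theta}.$$
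Comparing $\tilde f$ with $f$, and $qF^2/2$ with $Hr^2$, gives (1).

The second term of $U_+$ has trace norm at most $q\|F\|_F^2\le4H+O(\beta^2/q)$. For $|u|\le1$ we have $|\tilde f(u)|\le|u|$, and $\tilde f(u)=O(u^2)$ if $\theta=0$. This gives (4) and, by Lidskii's inequality, (3). □

Fix a *budget* $\mathcal H$ with $A^{30}\le\mathcal H\le\sqrt q/A^{50}$. Consider at most $A^{40}$ steps of total load at most $\mathcal H$, starting from $\|U_0\|_1\le1/q$. Put
$$x_t=\sum_{s<t}\alpha_s,\qquad\Sigma_t=1+\sum_{s<t}H_s .$$
By the Cauchy–Schwarz inequality,
$$|x_t|\le\frac{\sqrt{\Sigma_t}}{A^{20}\mathcal H},\qquad\mathcal Hx_t^2\le2A^{-40}.\tag{4.1}$$
A step with $\|U_t\|\le\sqrt q$ is *ordinary* if $\xi_t\le3A$. It is *exceptional* if it is a rest and $\xi_t\sqrt{\Sigma_t}\le A^3\mathcal H$.

**Lemma 4.3** *Put $B=r_0^2$. There is $\dot r\in\mathbb S^n$ with $\dot r=O(1)$ for which the following holds, with $\dot B=r_0\dot r+\dot rr_0$. As long as all steps are ordinary or exceptional, we have $\Psi(U_t)\le4\Sigma_t$, $\sigma(X_t,S_t;\nu_t)\le A^4\mathcal H/q$ and*
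$$U_{t+1}=f(U_t)+H_t(B+x_t\dot B)+E_t.\tag{4.2}$$
*Here $\|E_t\|\le\Sigma_{t+1}/(A\mathcal H)$ for ordinary steps and $\|E_t\|\le1/A$ for exceptional steps.*

*Proof* If $\Psi(U_t)\le4\Sigma_t$, then $\beta_t=O(A^3\mathcal H)$, so $\beta_t^2/q=O(A^{-94})$. The first two claims follow by induction from Lemma 4.2.

Both $(\sum|\alpha_s|)^2$ and $\sum\beta_s/q$ are $O(q^{-1/2})$. Near $G_0^{-1}G_t=I$, the reflection $\mathscr R_t$ is a smooth function of $G_0^{-1}G_t$. Its first two derivatives are bounded independently of the dimension, as the formula for an orthogonal projector shows. So Lemma 4.2(2) yields, in turn,
$$r_t=r_0+O(q^{-1/4}),\qquad G_0^{-1}G_t=I+\tfrac12x_tr_0+O(q^{-1/2}),\qquad r_t=r_0+x_t\dot r+O(q^{-1/2}),$$
where $\dot r$ is the derivative in the direction $r_0/2$.

Now apply Lemma 4.2(1). An ordinary step has $\beta_t\le6A\sqrt{\Sigma_t}$, so its error is $O(A\Sigma_{t+1}/\sqrt q)$. An exceptional step has error $O(A^{-94})$. □

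### 4.3 Controlling the model

We first treat scalars close to $1$.

**Lemma 4.4** *Fix $d\in\mathbb N$. For large $D$ there are $h_1,\dots,h_T\ge0$ with $h_T\le3\log D$ and $T+\sum_{t<T}h_t=O(\log\log D)$ such that the recursion $u_0=0$, $u_t=f(u_{t-1})+h_tc$ satisfies*
$$|u_T(c)-\log(Dc)|\le(\log D)^{O(1)}|c-1|^d\qquad(7/8\le c\le1).$$
*The constants depend only on $d$.*

*Proof* A *jet* is a Taylor expansion modulo $(c-1)^d$. Norms of functions are supremum norms on the complex disc $|c-1|\le1/4$.

*Forward part.* The map $u\mapsto f(u)+hc$ fixes $u^h=\log(1+hc)$, with multiplier $-hc$. After $d$ steps from $u^h$, the derivatives with respect to the $d$ controls are $c(-hc)^j$, $0\le j<d$. For $h>0$ they form a basis of the jets. By the implicit function theorem, the jet of $u^h$ has an open neighborhood $\mathcal O_h$ in which any jet can be steered to any other by $d$ controls in $[h/2,2h]$.

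For $h=0.1$ the map contracts the ball $\|u\|\le1/4$, so the orbit of $0$ enters $\mathcal O_{0.1}$. Let $\bar h$ be a large constant. Since $[0.1,\bar h]$ is compact and connected, every jet in $\mathcal O_{\bar h}$ is reachable from $0$ by $O(1)$ bounded controls.

*Backward part.* For $\operatorname{Re}s\ge\bar h/4$, the equation $-f(y)=s$ has a unique solution $y=\phi(s)$ with $|y-\log s|\le1$, namely the fixed point of $y\mapsto\log(s+1+y)$. It is analytic in $s$, and $|\phi'|=1/|s+\phi|\le1/2$. Define
$$y_0=\log(Dc),\qquad k_j=\max(2\|y_j\|,\bar h),\qquad y_{j+1}=\phi(k_jc-y_j).$$
Then $y_j=f(y_{j+1})+k_jc$ and $\|y_{j+1}\|\le\log k_j+4$. So $k_0\le3\log D$, $k_1=O(\log\log D)$ and $k_{j+1}\le\max(k_j/2,\bar h)$.

Once $k_j=\bar h$, the recursion contracts the ball $\|y\|\le\bar h/2$ towards $u^{\bar h}$. After $O(1)$ further steps we reach a function $y_J$ whose jet lies in $\mathcal O_{\bar h}$.

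Steer $0$ to this jet. The result differs from $y_J$ by $O(|c-1|^d)$ on $[7/8,1]$. Then apply $k_{J-1},\dots,k_0$. After the control $k_j$ both orbits are at most $k_j$, and $f$ is $e^{k_j}$-Lipschitz on $(-\infty,k_j]$. The error therefore grows by a factor at most $\exp(O(1)+\sum_{1\le j<J}k_j)=(\log D)^{O(1)}$. □

In the next two lemmas, $B$ is any matrix with $0\preceq B\preceq I$ and $\operatorname{tr}B\le q$, and $1/q\le\delta\le A^{-2}$. We study
$$W_{t+1}=f(W_t)+h_tB+E_t,\qquad\|W_0\|\le\delta,\quad\|E_t\|\le\delta.\tag{4.3}$$
The symmetric errors $E_t$ are arbitrary. The control $h_t\ge0$ may depend on $B$ and $W_0,\dots,W_t$. Put
$$\zeta=\eta/10,\qquad N=\lceil q^{\zeta^2}\rceil,\qquad\ell=\log N,\qquad\omega=(\log q)^2/N,$$
and let $\Theta$ be the $N$-fold iterate of $f$.

For $u\le-1$, the map $f$ adds $1-e^u$, and the terms $e^u$ sum geometrically along an orbit. For $u\le0$ we have $|f(u)|\le u^2/2$. So the $j$th iterate of $u\le0$ is $\min(u+j,0)+O(1)$, and it has modulus at most $1/q$ once $j\ge|u|+\log q$. For $y\in[-0.9N,\ell+0.6]$ this gives
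$$\begin{gathered}-0.85N\le\Theta(y)\le0,\qquad|\Theta(y)|\le1/q\ \text{ if }y\le\ell-\omega,\\ \Theta(y)\le-N(y-\ell)/2\ \text{ if }y\ge\ell+\omega.\end{gathered}\tag{4.4}$$
On this interval $\Theta$ is $2N$-Lipschitz, and it decreases for $y\ge0$. Wherever $\Theta\le-0.1$, the chain rule and the same geometric sum give $|\Theta'|=\Omega(N)$.

The next lemma separates the top of the spectrum of $B$ from the rest, although $B$ need not have a spectral gap larger than the noise.

**Lemma 4.5** *There are $O(N)$ controls in $[0,\ell+\frac12]$, at least two of them at least $1$, that lead (4.3) to a matrix $Y$ with the following properties. Its spectrum lies in $[-0.9N,\ell+0.6]$, at distance $\Omega(1)$ from $\ell$. Its spectral projection $\Pi$ for $(\ell,\infty)$ satisfies*
$$\|\Pi B\Pi^\perp\|\le LN^6\delta,\qquad\Pi B\Pi\succeq(1-2N^{-1/2})\Pi,\qquad\Pi^\perp B\Pi^\perp\preceq1-\tfrac12N^{-1/2}.$$

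*Proof* *Step 1: rounds.* Let $R$ be the least odd integer with $R\ge2+4/\zeta^2$. Put $\gamma=1/(16R)$ and $c_*=1-N^{-1/2}$. We use controls $k_1,\dots,k_R$, with $N-1$ zero controls between consecutive ones, where
$$k_1=\ell/c_*,\qquad k_i\in\big[\ell+\tfrac12-(3i+1)\gamma,\ \ell+\tfrac12-3i\gamma\big]\quad(i\ge2).$$
The exact values are chosen in Step 4.

Let $Y_i$ be the matrix just after the control $k_i$. Iterates of $f$ are $1$-Lipschitz on $(-\infty,\log2]$. So telescoping and Lemma 2.1(3) give
$$Y_1=k_1B+O(\delta),\qquad Y_{i+1}=\Theta(Y_i)+k_{i+1}B+O(LN\delta).\tag{4.5}$$
By (4.4), all $Y_i$ have spectrum in $[-0.9N,\ell+0.6]$.

*Step 2: scalar orbits.* Define $y_1(c)=k_1c$ and $y_{i+1}(c)=\Theta(y_i(c))+k_{i+1}c$, and set
$$I_0=[0,1],\qquad I_i=\{c\in I_{i-1}:|y_i(c)-\ell|\le\omega\}.$$
We claim that $I_i$ is an interval, possibly empty, on which $|y_i'|=\Omega(N^{i-1})$. Given this for $i$, the part of $I_i$ where $\Theta(y_i)\le-0.1$ is an interval containing $I_{i+1}$. On it $|y_{i+1}'|=\Omega(N|y_i'|)$, which proves the claim. Hence
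$$|I_i|\le LN^{-i}.\tag{4.6}$$

Call round $i$ *high* for $c$ if $y_i(c)\ge\ell+\gamma/2$, *low* if $y_i(c)\le\ell-\gamma/2$, and *unclear* otherwise. By (4.4), a high round is followed by $y_{i+1}\le-\gamma N/5$. Let $c\in I_{j-1}\setminus I_j$ with $j<R$. There are two cases.

- Suppose $c\ge\min I_1$. By (4.4), the rounds after $j$ alternate between high and low. If $c>\max I_1$, round $R$ is high.
- Suppose $c<\min I_1$. By induction, $y_i=k_ic+O(1/q)$ for even $i$, and every odd round after the first is low. Indeed, if an even round $i$ is not high, then $y_{i+1}\le k_{i+1}c\le\ell-\gamma$, because $k_{i+1}\le k_i-2\gamma$. The same spacing shows that at most one even round is unclear.

In both cases at most $j+1$ rounds are unclear, and round $R$ is not one of them.

*Step 3: tracking.* Partition $[0,1]\setminus I_{R-1}$ into $O(1)$ pieces according to $j$ and to the pattern of high, low and unclear rounds. Let $P$ be the spectral projection of $B$ for one piece. We show that
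$$\|(Y_i-y_i(B))P\|\le N^{j+5}\delta\qquad(1\le i\le R).\tag{4.7}$$

Starting with $Z=P$, we maintain a contraction $Z=ZP$ and the quantities
$$a=\|Z-P\|,\qquad\rho=\|Y_iZ-Zy_i(B)\|,\qquad\pi=a+\rho+N\delta .$$
Note that $\|BZ-ZB\|\le2a$.

In a round that is not low, keep $Z$. Then $a$ is unchanged, and $\rho_+\le LN\pi$ by (4.5) and Lemma 2.1(3).

In a low round, suppose $y_i\le\ell-m$ on the piece, with $m\ge\gamma/2$. Multiply $Z$ on the left by the spectral projection of $Y_i$ for $(-\infty,\ell-\omega]$. Lemma 2.1(2) gives $a_+\le a+2\rho/m$, and (4.4)–(4.5) give $\rho_+\le L(a_++N\delta)$.

So a low round multiplies $\pi$ by at most $L$. A high round together with its successor does the same, since the successor has $m\ge\gamma N/5$. An unclear round multiplies $\pi$ by at most $LN$. Hence always $\pi\le LN^{j+3}\delta$. The left side of (4.7) is at most $\rho+2Na$, so (4.7) follows.

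*Step 4: choice of the controls.* Let $Z_i$ be the compression of $Y_i$ to the spectral subspace of $B$ for $I_1$. This subspace has dimension at most $2q$. By (4.7) with $j=1$,
$$Y_i=Z_i\oplus y_i(B)+O(N^6\delta),\tag{4.8}$$
where the second summand is restricted to the complement. With (4.5) and (4.6), this gives
$$Z_{i+1}=\Theta(Z_i)+k_{i+1}c_*I+O(L/N).$$

Call an eigenvalue of $Z_i$ *critical* if it is within $\omega$ of $\ell$. By Weyl's inequality and (4.4), a noncritical eigenvalue has a successor at distance at least $0.2$ from $\ell$. Average over the permitted interval for $k_{i+1}$. For some value, at most a fraction $N^{-1/2}$ of the critical eigenvalues $z$ satisfy $|\Theta(z)+k_{i+1}c_*-\ell|\le N^{-2/3}$. Choose that value.

The number of critical eigenvalues then drops by a factor $\sqrt N$ per round. Since $N^{(R-2)/2}>2q$, none is left in round $R-1$. By (4.8), $Y=Y_R$ has no eigenvalue within $\gamma/4$ of $\ell$.

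*Step 5: the projection.* For each piece, (4.7) and Lemma 2.1(2) show that $\Pi P$ or $\Pi^\perp P$ is $O(N^{j+5}\delta)$, according as round $R$ is low or high. The pieces outside $I_1$ give the last two assertions.

Take $c_0$ in the last nonempty interval among $I_1,\dots,I_{R-1}$. Split $\Pi B\Pi^\perp=\Pi(B-c_0I)\Pi^\perp$ over the pieces and $I_{R-1}$. By (4.6), a piece contributes at most $LN^{1-j}N^{j+5}\delta$, and $I_{R-1}$ contributes at most $1/q\le\delta$. □

**Lemma 4.6** *Let $A\le D\le q$. There are $T\le A$ controls in $[0,A]$, at least two of them at least $1$, and a projection $\Pi$ such that $W_t\preceq\log A$ for $t<T$ and*
$$\|\Pi B\Pi^\perp\|\le A\delta,\qquad\Pi B\Pi\succeq\tfrac12\Pi,\qquad\Pi^\perp B\Pi^\perp\preceq1-\tfrac1A,\qquad\|e^{W_T}-D\,\Pi B\Pi\|\le A(1+D\delta).$$

*Proof* Apply Lemma 4.5. Let $B_1$ and $B_2$ be the compressions of $B$ to the ranges of $\Pi$ and $\Pi^\perp$.

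Perform one more round, with control $k=2\ell/\zeta$. By (4.4), the result is $Y'\oplus kB_2+O(LN^6\delta)$, where $-0.9N\preceq Y'\preceq0$. Then use $N$ zero controls. Since $\Theta$ is $O(q^{2\zeta})$-Lipschitz on $(-\infty,k+1]$, we reach
$$0\oplus\Theta(kB_2)+O(Lq^{2\zeta}N^6\delta).$$

Now apply the controls of Lemma 4.4 with $d=\lceil4/\zeta^2\rceil$. Compare with the noiseless recursion that starts at $0\oplus\Theta(kB_2)$ and is driven by $B_1\oplus B_2$. Its first block ends at $\log(DB_1)+O(1/q)$.

In its second block, an eigenvalue $c\ge\zeta$ of $B_2$ has $\Theta(kc)\le-N^2/2$, so its orbit stays negative. The orbit for $c<\zeta$ ends below $3\zeta\log q$.

For $Y,Y'\preceq w$ we have $\|e^Y-e^{Y'}\|\le e^w\|Y-Y'\|$. So these last steps multiply errors by at most $L$, and $W_T$ is within $q^{3\zeta}\delta$ of the noiseless matrix. Exponentiating gives the last estimate. Finally, $W_{t+1}\preceq h_t+\delta$, and all controls except the last are at most $k$. □

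### 4.4 The iteration bound

We return to the setting of Lemma 4.3, where $B=r_0^2$ and $\operatorname{tr}B=1$. Define
$$\Lambda_t=\mathcal H-\sum_{s<t}H_s,\qquad m_t=\sum_{s<t}H_sx_s,\qquad\Delta_t=U_t+\Lambda_tB-m_t\dot B .$$
Thus $\Lambda_t$ is the unspent budget. By (4.2),
$$\Delta_{t+1}=\Delta_t+I-e^{U_t}+E_t.\tag{4.9}$$
We first make $\Delta$ small and then spend the budget. We shall use the inequality
$$m\dot B\preceq\lambda B+O(m^2/\lambda)\qquad(m\in\mathbb R,\ \lambda>0).\tag{4.10}$$

Let $0<c\le1$ and $D=c\mathcal H$. An iterate is *$c$-ready with defect $\kappa$* if $U$ has a spectral projection $Q$ such that
$$\|UQ\|\le A^7/D,\qquad UQ^\perp\preceq-\tfrac D8Q^\perp,\qquad QBQ\preceq c,\qquad\|\Delta-Q\Delta Q\|\le\kappa .$$
The initial iterate is $1$-ready with defect $0$, with $Q=I$.

**Lemma 4.7** *Suppose the iterate is $c$-ready with defect $\kappa\le A^{12}$, $D\ge A^{30}$, and the load spent so far is at most $2A^3/c$. Put $c'=(1-\frac1{2A})c$. Then at most $A^{10}$ ordinary or exceptional steps lead to a $c'$-ready iterate with defect $\kappa+A^{10}$ and $\|\Delta\|\le c'\mathcal H$. All these steps have $\alpha\ge0$ and $H\le A/c$. At most $A$ of them are not rests, and at least two have $H\ge1/c$.*

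*Proof* Restart the time index at $0$, retaining the accumulated values of $x,\Sigma,\Lambda,m$ and the matrices $r_0,\dot r$. Throughout, $\Sigma\le A^4/c$, and so $|x|\le\sqrt c/D$ by (4.1). Since $\|r_0Q\|\le\s\!\sqrt c$, readiness gives
$$Q\Delta_0Q=\mathcal HQBQ+O(A^4),\qquad\|\Delta_0\|\le2D.\tag{4.11}$$

*Step 1: decoupling.* Put $P=Q^\perp$. Relative to $P$ and $Q$, write
$$U_t=\begin{pmatrix}-\Gamma_t&Z_t\\Z_t^T&W_t\end{pmatrix}.$$
We have $\Gamma_0\succeq D/8$, and (4.10) gives $\Gamma_0\succeq\frac12\mathcal HPBP-3D$. Together these imply $\|\Gamma_0^{-1/2}Pr_0\|^2\le50/\mathcal H$.

After at most $A$ ordinary steps with $H\le A/c$,
$$U_t=U_0+sB+s'\dot B+O(A^2),\qquad0\le s\le A^2/c,\quad|s'|\le s\sqrt c/D.\tag{4.12}$$
Substituting $B=r_0^2$ and $\dot B=r_0\dot r+\dot rr_0$, we obtain
$$\Gamma_t\succeq(1-A^{-2})\Gamma_0,\qquad\chi_t:=\|\Gamma_t^{-1/2}Z_t\|=O(A^2/\sqrt D),\qquad W_t=O(A^2).\tag{4.13}$$

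Suppose $W_t\preceq w$ with $w\ge0$, and put $z=w+2$. Taking a Schur complement gives $U_t\preceq w+\chi_t^2$ and
$$(z-U_t)^{-1}=0\oplus(z-W_t)^{-1}+O(A^4/D).$$
Apply Lemma 2.1(3) to $v\mapsto e^{z-1/v}$ on $[0,1]$. This yields
$$\|e^{U_t}-0\oplus e^{W_t}\|\le e^wA^5/D.\tag{4.14}$$

Choose $H_t=h_t/c$. As long as $W_t\preceq\log A$, the step is ordinary. By (4.2) and (4.14), $W_t$ then obeys (4.3) with the matrix $QBQ/c$ and $\delta=A^7/D$. By induction on $t$, we may therefore use the controls of Lemma 4.6. They give a projection $\Pi\preceq Q$ such that, with $Q'=Q-\Pi$,
$$\begin{gathered}e^{U_T}=\mathcal H\Pi B\Pi+O(A^8),\qquad\mathcal H\|\Pi BQ'\|\le A^8,\\ \Pi B\Pi\succeq\tfrac c2\Pi,\qquad Q'BQ'\preceq(1-\tfrac1A)c.\end{gathered}\tag{4.15}$$

*Step 2: resting.* Take one rest. It is exceptional, since $\xi_T\sqrt{\Sigma_T}=O(A^2\mathcal H)$. Then take $\lceil A^9\rceil$ further rests, which are ordinary.

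After each of these rests, (4.12) holds with the additional term $-\mathcal H\Pi B\Pi$ and the error $O(A^9)$. So the first estimate of (4.13) persists, and
$$\chi_t=O(A^9/\sqrt D),\qquad W_t=-\mathcal H\Pi B\Pi+O(A^9).$$
At time $T+1$ the exponent $9$ can be replaced by $8$.

Consequently the quadratic form of $U_{T+1}$ is at most $-(1-2A^{-2})D/8$ on unit vectors in the range of $P+\Pi$. It is $O(A^8)$ on those in the range of $Q'$. The min–max principle splits the eigenvalues into two corresponding groups.

During the further rests, each eigenvalue follows $u\mapsto f(u)+O(A^3/D)$. The first group ends below $-c'\mathcal H/8$, and the second ends at $O(A^3/D)$. Let $Q_+$ be the spectral projection for the second group. It has the same rank as $Q'$.

Let $v$ be a unit vector in the range of $Q_+$. The first block row of $Uv=O(1)$ gives $\Gamma^{1/2}Pv=O(A^9/\sqrt D)$. Hence $Pv=O(A^9/D)$ and $Z^TPv=O(1)$. The second row then gives $\Pi v=O(A^9/D)$. Thus
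$$\|Q_+-Q'\|=O(A^9/D).$$

*Step 3: readiness.* Put $\mathcal E=\Delta_0-Q\Delta_0Q$. By (4.9), (4.11) and (4.15), the final matrix $\Delta$ is
$$\Delta=\mathcal E+\mathcal HQ'BQ'+O(A^9).$$
So $\|\Delta\|\le(1-1/A)D+O(A^{12})\le c'\mathcal H$. Since $Q'\mathcal EQ'=0$, we also get $\|\Delta-Q_+\Delta Q_+\|\le\kappa+O(A^9)$. Finally, (4.10) gives
$$(\Lambda-A^{-2}\mathcal H)Q_+BQ_+\preceq\|\Delta\|+1 .$$
As $\Lambda\ge(1-A^{-2})\mathcal H$, this implies $Q_+BQ_+\preceq c'$. □

**Lemma 4.8** *Starting from $\|U_0\|_1\le1/q$, at most $A^{33}$ ordinary or exceptional steps lead to an iterate with $\|U\|_1\le1/q$ and $x\le-A^{-46}\sqrt{\mathcal H/q}$.*

*Proof* Put $\alpha_*=\sqrt{\mathcal H/q}$.

*Preparation.* Apply Lemma 4.7 repeatedly until $c\mathcal H<A^{30}$. This takes at most $A^2$ applications, so the defect stays at most $A^{12}$. The hypothesis on the load follows by summing a geometric series. At the end,
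$$\|\Delta\|\le A^{30},\qquad\Lambda\ge\mathcal H/2,\qquad0\le x\le\alpha_*,\qquad m\ge A^{-46}\mathcal H\alpha_* .$$
The bound on $x$ holds because at most $A^3$ steps are not rests, each with $H\le A^{-29}\mathcal H$. The bound on $m$ comes from the two steps with $H\ge1/c$ in the last application.

*Spending the budget.* Label the next steps $k=k_0,\dots,k_1$, where $k_0=\lceil A^{30}\rceil$ and $k_1=\lceil A^{31}\rceil$. For a real parameter $s$, set
$$\alpha_k=\max(-1,\min(1,s-k))\sqrt{\frac{2\Lambda_k}{\eta kq}} .$$
Then $H_k\le\Lambda_k/(\eta k)$, with equality in all but at most two steps. So the final $\Lambda$ is at most $2\mathcal HA^{-1/\eta}\le1$.

The final value of $m$ depends continuously on $s$, and it is positive for $s=k_1+1$. For $s=k_0-1$, the first $k_0$ steps bring $x$ to $-\Omega(\sqrt{k_0}\,\alpha_*)$ and leave $\Lambda=\Omega(\mathcal H)$. In that case the final $m$ is negative. Choose $s$ so that the final $m$ is zero.

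The sequence $x_k$ first increases and then decreases. To cancel the initial $m$, its minimum must be at most $-A^{-46}\alpha_*$. This minimum is its final value.

We check by induction that these steps are ordinary. By (4.9), $\Delta_k\preceq2k$. Since the final $m$ vanishes, $|m_k|\le\Lambda_k\max|x|$. So (4.1) and (4.10) give $U_k\preceq2k+1-\Lambda_kB/2$. As $f(u)\le\vartheta(u+1)$ for every $\vartheta\in[0,1]$, taking $\vartheta=4/(\eta k)$ yields
$$U_{k+1}\preceq\frac4{\eta k}\left(2k+2-\frac{\Lambda_k}2B\right)+2H_kB+1\preceq\frac{10}\eta .$$
Hence $\Delta$ changes by $O(1)$ per step, $\|U_k\|\le\sqrt q$, and the final $U$ is $O(A^{31})$.

*Recentering.* After $\lceil A^{32}\rceil$ rests, (4.2) and Weyl's inequality give $\|U\|\le5/A$. Then $\|U\|_1=\Psi(U)\le8\mathcal H$. By Lemma 4.2(4), each further rest multiplies $\|U\|_1$ by $O(1/A)$, so $O(1)$ of them suffice. □

*Proof of Theorem 3.2* By Lemma 4.1, $O(q\log q)$ rests reduce the proximity to $\tau q^{-3}$. By Lemma 4.2(4), one more gives $\|U\|_1\le\tau/q$.

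If $q\tau\ge A^{80}$, repeat Lemma 4.8 with $\mathcal H=q\tau/A^{50}$. The iterates stay in $\mathcal N(\tau)$ by Lemma 4.3.

If $q\tau<A^{80}$, alternate a step with $\alpha<0$ and $H=\min(1,q\tau)/A$ with one rest. By Lemma 4.2(3) and (4), $\|U\|_1$ is at most $6H$ after the first step and at most $H$ after the rest. Again the iterates stay in $\mathcal N(\tau)$.

In both cases a cycle has at most $A^{33}$ steps. It changes $\log\nu$ by at most
$$2\sum\alpha/\sqrt n\le-A^{-71}\sqrt{\tau/n}.$$
Initially $n\nu\le2\langle X^0,S^0\rangle$, and after each cycle $\langle X,S\rangle\le2n\nu$. Since $q\log q\le\sqrt{n/\tau}$, we obtain the stated bound with $A^{105}$ in place of $q^\eta$. As $\eta$ was arbitrarily small, the theorem follows. □

## 5 Worst-case examples

We use block diagonal matrices whose blocks are either scalar matrices $hI_m$ or symmetric $2\times2$ matrices. Let $X^\sharp$ be obtained by replacing each block of the second kind by its adjugate. This is a self-adjoint linear operation. On each block $XX^\sharp=wI$, where $w$ is $h^2$ or the determinant. Put
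$$\vartheta(w)=((\mu/w)^{q/2}-1)/q .$$

**Lemma 5.1** *Let $\mathcal L$ be a linear space of such matrices on which $\langle Z,Z^\sharp\rangle=0$, and let $\ker\mathscr A=\mathcal L$. Suppose $(X,X^\sharp)$ is strictly feasible, and $\Delta X\in\mathcal L$ changes each $w$, to first order, by $2w\vartheta(w)$. Then the direction (2.1) is $(\Delta X,\Delta X^\sharp)$.*

*Proof* By polarization, $\Delta X^\sharp\perp\mathcal L$. On each block $GG^T=X/\sqrt w$. The last equation of (2.1) therefore reads $\Delta X\,X^\sharp+X\Delta S=2w\vartheta(w)I$, and it holds for $\Delta S=\Delta X^\sharp$. The solution of (2.1) is unique. □

In both examples, $b=\mathscr AX^0$ and $C=S^0=(X^0)^\sharp$.

**Example 5.2** Let $m=n-2\ge q^2$ and $X^0=I$. The primal affine space consists of
$$X=hI_m\oplus\begin{pmatrix}1&x\\x&y\end{pmatrix},\qquad x=\sqrt{m/2}\,(h-1).$$
Put $a=y-x^2$, $\rho=a/h^2$ and $\theta=\vartheta(h^2)>-1/q$. By Lemma 5.1, every step satisfies
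$$h_+=(1+\theta)h,\qquad a_+=a+2a\vartheta(a)-\tfrac m2h^2\theta^2 .$$
Consequently
$$(1+\theta)^2(\rho_+-\rho)=2(1+q\theta)\sqrt\rho\,p(\sqrt\rho)-(\tfrac m2+\rho)\theta^2.\tag{5.1}$$

**Lemma 5.3** *Let $0<\tau\le1/4$. If the iterates $0,\dots,k$ in Example 5.2 are strictly feasible and satisfy $p(\sqrt\rho)\le2\tau$, then*
$$\langle X^k,S^k\rangle\ge m\exp(-24k\sqrt{\tau/m}).$$

*Proof* Since $m\ge q^2$, the right side of (5.1) is at most
$$4\tau(1+q\theta)-\tfrac m2\theta^2\le8\tau-\tfrac m4\theta^2 .$$
With $\varphi=\theta/(1+\theta)$, this gives $\rho_+-\rho\le32\tau-m\varphi^2/4$. Also $\rho\ge1-4\tau$, because $p(v)\ge1-v$.

Summing over the $k$ steps gives $\sum\varphi^2\le144\tau k/m$. Hence $\sum|\varphi|\le12k\sqrt{\tau/m}$. Now use $\log(1+\theta)\ge\varphi$ and $\langle X,S\rangle\ge mh^2$. □

**Example 5.4** A *chain* of multiplicity $m$ is the affine space
$$hI_m\oplus\begin{pmatrix}k&g\\g&k\end{pmatrix}\oplus\begin{pmatrix}1&k-1\\k-1&y\end{pmatrix},\qquad g=\sqrt{m/2}\,(h-h^0),$$
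with starting point $h=h^0$, $k=y=1$. Take the direct sum of a large chain, with $m=n-10$ and $h^0=1$, and a small chain, with $m=2$ and $h^0=v<1$. Lemma 5.1 applies, and $X^0S^0$ has the eigenvalues $v^2,v^2,1,\dots,1$.

**Lemma 5.5** *Let $q$ be sufficiently large, $n\ge1000q^2$ and $p(v)\ge3\sqrt{(\log q)/q}$. Then the starting point of Example 5.4 does not admit two consecutive strictly feasible steps.*

*Proof* Suppose it does. In each chain put $w=k^2-g^2$ and $a=y-(k-1)^2$. Lemma 5.1 gives
$$\Delta h=h\vartheta(h^2),\qquad k\Delta k=g\Delta g+w\vartheta(w),\qquad a_+=a+2a\vartheta(a)-(\Delta k)^2 .$$

Let $\theta=\vartheta(1)$ in the first step. Afterwards both chains have $k=1+\theta$ and $a=1+2\theta-\theta^2$. The large chain has $\sqrt{m/2}\ge22q$, so $|g|<k$ forces $q|\theta|\le1/20$.

In the small chain,
$$g=(1+q\theta)p(v)+\theta v\ge2.7\sqrt{(\log q)/q}.$$
Hence $w\le1-7(\log q)/q$ and $w^{1-q/2}\ge q^3$ there. Feasibility also gives $g\le1.1$ and $h=v+g\le2.1$.

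Let $z=\mu^{q/2}$ in the second step. In both chains, $a_+>0$ implies
$$(\Delta k)^2<2+z.\tag{5.2}$$
If $z\le1/2$, the large chain has $|\Delta g|>8$. But feasibility and (5.2) require $|\Delta g|<|g|+k+\Delta k<4$.

If $z>1/2$, use $\Delta g\ge-h/q$ in the small chain. It gives $k\Delta k\ge zq^2-1$, which contradicts (5.2). □

*Proof of Theorem 3.1* We use Example 5.2.

(1) Suppose $\sigma(X,S;\nu)\le\tau$. Then $v_1=\sqrt{a/\nu}$ and $v_2=h/\sqrt\nu$ satisfy $|p(v_1)|\le\tau/\sqrt2$ and $|p(v_2)|\le\tau/q$. It follows that $v_1\ge3/4$, $v_1^{-q}\le1+q\tau$ and $v_2^{-q}\ge1-\tau$. Thus
$$\rho^{-q/2}\le\frac{1+q\tau}{1-\tau}\le1+2q\tau ,$$
which implies $p(\sqrt\rho)\le2\tau$. Apply Lemma 5.3.

(2) Every iterate has the spectrum $h^2(\rho,\rho,1,\dots,1)$. If $\rho<1$, the same spectrum occurs in Example 5.4 with $v=\sqrt\rho$, after multiplying $b$, $C$, $X^0$ and $S^0$ by $h$. By Lemma 5.5, safety forces $p(\sqrt\rho)<3\sqrt{(\log q)/q}$. For $\rho\ge1$ this inequality is automatic. Apply Lemma 5.3 with $\tau=\frac32\sqrt{(\log q)/q}$. □

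## 6 Conclusion

For large $q$ and $n\ge1000q^2$, the factor $q^3$ in the iteration bound of [13] can be reduced to $q^{1/4+o(1)}$ by changing only the barrier parameters and the neighborhood. No choice of barrier parameters within a safe spectral neighborhood achieves a smaller exponent. With the proximity threshold of [13], the optimal exponent is $1$.

The upper bound describes the limits of the search direction and is not a practical proposal. It counts iterations only, the threshold $q_0(\eta)$ is very large, and the construction sometimes increases $\mu$.

Our results do not decide whether nonincreasing barrier parameters can attain the exponent $1/4$. Nor do they decide whether runs that leave every safe spectral neighborhood can do better.

## References

1. A. B. Aleksandrov, V. V. Peller (2010) Operator Hölder–Zygmund functions. Adv. Math., 224, 910–966
2. R. Bhatia (1997) Matrix Analysis. Springer, New York
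3. R. Bhatia, F. Kittaneh (1990) On the singular values of a product of operators. SIAM J. Matrix Anal. Appl., 11, 272–277
4. Zs. Darvay (2003) New interior-point algorithms in linear programming. Adv. Model. Optim., 5(1), 51–92
5. W. Grimes, M. Achache (2023) A path-following interior-point algorithm for monotone LCP based on a modified Newton search direction. RAIRO-Oper. Res., 57, 1059–1073
6. T. Illés, P. R. Rigó, R. Török (2024) Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations. J. Optim. Theory Appl., 202, 27–49
7. B. Kheirfam, A. Nasrollahi (2018) A full-Newton step interior-point method based on a class of specific algebra transformation. Fundam. Inform., 163, 325–337
8. J. Lee, S. Yun, Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763
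9. J.-S. Li, N. Khaneja (2009) Ensemble control of Bloch equations. IEEE Trans. Automat. Control, 54, 528–536
10. S. Mizuno, M. J. Todd, Y. Ye (1993) On adaptive-step primal-dual interior-point algorithms for linear programming. Math. Oper. Res., 18, 964–981
11. E. Ott, C. Grebogi, J. A. Yorke (1990) Controlling chaos. Phys. Rev. Lett., 64, 1196–1199
12. M. J. Todd, Y. Ye (1996) A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res., 62, 233–252
13. I. Touil (2026) A primal-dual interior-point method with full-Newton step for semidefinite optimization. Indian J. Pure Appl. Math., 57, 1532–1550
14. G. Q. Wang, Y. Q. Bai (2009) A new primal-dual path-following interior-point algorithm for semidefinite optimization. J. Math. Anal. Appl., 353, 339–349
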